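# Uniform and $L^p$ Consistency of Kernel Learning via Topological Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when learning with a fixed Mercer kernel on a compact metric space $X$ recovers every continuous regression function, under every distribution with bounded outputs, in a norm stronger than that of $L^2$. For least square Tikhonov regularization with parameters fixed in advance, such a kernel exists for the uniform norm if and only if $X$ has covering dimension at most one. For the $L^p$ norm with $2<p<\infty$, it exists if and only if the dimension is at most two. The obstruction to uniform consistency applies to every algorithm whose output is a linear combination of the kernel sections at the sample points, however it is tuned. In particular, no such algorithm is universally uniformly consistent on the square, whatever the Mercer kernel. The negative results come from the smoothing property of the Radon transform. The positive ones come from an $L^p$ inequality for Sobolev forms of order slightly above one, together with a gluing construction.

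## 1. Introduction

One thought guides this paper:

*Before choosing a kernel, ask whether the input space admits a good one.*

For the mean square error, every compact metric space does. For stronger measures of error, the answer turns out to be topological.

Let $X$ be a nonempty compact metric space, and let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\rho_X$. The object to be learned is the **regression function** $f_\rho(x)=\int y\,d\rho(y|x)$. The data $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ are the first $m$ terms of an independent sequence with law $\rho$. Let $\mathcal P$ be the set of those $\rho$ for which $f_\rho$ has a version continuous on $X$.

We write $\|\cdot\|_p$ for the norm of $L^p_{\rho_X}$, and $\|f\|_X=\max_X|f|$. For continuous $f$, the norm $\|f\|_\infty$ is the maximum of $|f|$ over the support of $\rho_X$.

A **Mercer kernel** is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. Its reproducing kernel Hilbert space $\mathcal H_K$ is generated by the sections $K_x=K(x,\cdot)$. With $\kappa^2=\max_xK(x,x)$,

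$$f(x)=\langle f,K_x\rangle_K,\qquad \|f\|_X\le\kappa\|f\|_K,\qquad f\in\mathcal H_K. \tag{1.1}$$

The kernel is **universal** if $\mathcal H_K$ is dense in $C(X)$.

**Learning Scheme.** For $\lambda>0$,

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$

More generally, a **kernel method** for $K$ is any measurable algorithm $\mathbf z\mapsto f_{\mathbf z}$ with

$$f_{\mathbf z}\in\operatorname{span}\{K_{x_1},\dots,K_{x_m}\}. \tag{1.3}$$

This includes (1.2) with any data-driven $\lambda$, interpolation, gradient descent from zero with any stopping rule, spectral cut-off, support vector regression without offset, and posterior means of centered Gaussian process regression.

**Definition 1.** An algorithm is **universally $L^p$ consistent** if $\|f_{\mathbf z}-f_\rho\|_p\to0$ in probability for every $\rho\in\mathcal P$.

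With a universal kernel and slowly decreasing $\lambda$, the scheme (1.2) is universally $L^2$ consistent [19]. Smale and Zhou [17] obtained uniform convergence through (1.1) when $f_\rho$ lies in suitable subspaces of $\mathcal H_K$, and applied it to classification. Later estimates in strong norms likewise assume source conditions or smoothness of $f_\rho$ [6], [8], [14]. Consistency in $L^p$ is known when the square loss is replaced by a loss of growth $p$ [11].

Universal uniform consistency is a reasonable demand, since nearest neighbor rules achieve it on compact subsets of $\mathbb R^n$ [4]. Our goal is to decide whether some Mercer kernel achieves it too, and what happens between $L^2$ and $L^\infty$.

The closest work we know concerns Lebesgue constants of kernel interpolation. Estimates are available for particular kernels and quasi-uniform nodes [3], [7]. Bounds valid for all nodes are known for some univariate kernels [18] and for the resistance forms of analysis on fractals [10]. Like Mairhuber's theorem on Haar systems [15], our obstructions depend only on the underlying space.

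## 2. Main Results on the Convergence in $L^p$

Denote by $\dim X$ the covering dimension of $X$, which may be infinite. A compact subset of $\mathbb R^n$ with interior points has dimension $n$.

**Theorem 1.** *Let $2\le p\le\infty$. There exist a Mercer kernel on $X$ and a deterministic sequence $\lambda_m>0$ for which $f_{\mathbf z,\lambda_m}$ is universally $L^p$ consistent if and only if one of the following holds:*

1. *$p=2$;*
2. *$2<p<\infty$ and $\dim X\le2$;*
3. *$p=\infty$ and $\dim X\le1$.*

*In these cases one may take $\lambda_m=m^{-1/4}$, and the convergence is almost sure.*

For the uniform norm, neither the loss nor the tuning plays a role.

**Theorem 2.** *Let $\dim X\ge2$ and let $K$ be any Mercer kernel. No kernel method for $K$ is universally $L^\infty$ consistent.*

*More precisely, suppose that $K$ is universal and that the method is $L^\infty$ consistent whenever $\rho_X$ has finite support. Then there are $\rho\in\mathcal P$, with $\rho_X$ of full support and $\frac14\le f_\rho\le\frac34$, and deterministic sample sizes $m_j\to\infty$, along which*

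$$\min_{x\in X}f_{\mathbf z}(x)\to-\infty\qquad\text{almost surely}.$$

*The distribution can be chosen noise-free, or with labels in $\{1,-1\}$.*

Theorem 3 below shows that, for (1.2) with deterministic parameters, divergence on a cube occurs even with a $C^\infty$ density that vanishes at only one point.

If $K$ is universal, its Gram matrices at distinct points are invertible. For a finite set $B\subset X$, let $I_Bf$ be the element of $\operatorname{span}\{K_x:x\in B\}$ that equals $f$ on $B$. The norm of $I_B$ on $C(X)$ is the **Lebesgue constant** of $B$.

**Corollary 1.** *There is a universal Mercer kernel on $X$ whose Lebesgue constants are bounded over all finite sets if and only if $\dim X\le1$. In that case the bound can be made equal to one.*

**Remark.** The kernel is fixed throughout and does not vary with $m$. Truncating the output to $[-1,1]$ does not repair the example in Theorem 2. For finite $p$, truncation does give consistency whenever $L^2$ consistency holds. Thus case 2 of Theorem 1 concerns the scheme (1.2) itself, and we make no claim there about data-driven $\lambda$.

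We now fix the notation for the proofs. For a finite signed measure $\sigma$ with total variation norm $\|\sigma\|$, define its **potential** $K_\sigma=\int K_x\,d\sigma(x)$. Then

$$\langle g,K_\sigma\rangle_K=\int g\,d\sigma,\qquad g\in\mathcal H_K.$$

For a probability measure $\nu$, let $L_\nu g=K_{g\nu}$ be the integral operator on $\mathcal H_K$. The data-free counterpart of (1.2) is

$$A_{\nu,\lambda}f=\arg\min_{g\in\mathcal H_K}\Big\{\int(g-f)^2d\nu+\lambda\|g\|_K^2\Big\}=(L_\nu+\lambda I)^{-1}K_{f\nu}. \tag{2.1}$$

By [17, Theorem 1], with confidence $1-\delta$,

$$\|f_{\mathbf z,\lambda}-A_{\rho_X,\lambda}f_\rho\|_K\le\frac{6\kappa\log(2/\delta)}{\sqrt m\,\lambda}. \tag{2.2}$$

For closed $S\subset X$, let $P_S$ be the orthogonal projection onto the closed span of $\{K_x:x\in S\}$. Then $P_Sg=g$ on $S$, and $P_B=I_B$ on $\mathcal H_K$ for finite $B$. If $S=\operatorname{supp}\nu$, the null space of $L_\nu$ consists of the functions vanishing on $S$. So $P_S$ projects onto the closure of the range of $L_\nu$, and

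$$\|A_{\nu,\lambda}g-P_Sg\|_K\to0\quad\text{as }\lambda\to0,\qquad g\in\mathcal H_K. \tag{2.3}$$

Finally, $[g]=\max(-1,\min(1,g))$ denotes truncation.

## 3. Thin Layer Estimates by the Radon Transform

We begin with two necessary conditions.

**Lemma 1.** *If a kernel method is universally $L^p$ consistent for some $p\ge2$, then $K$ is universal. If the method is $f_{\mathbf z,\lambda_m}$ with deterministic $\lambda_m$, then also $\lambda_m\to0$.*

**Proof.** If $K$ is not universal, some $\sigma$ with $\|\sigma\|=1$ annihilates $\mathcal H_K$. Take $\rho_X=|\sigma|$ and a continuous $f_\rho$ with $\int f_\rho\,d\sigma\ne0$. Then $\|f_{\mathbf z}-f_\rho\|_p\ge|\int f_\rho\,d\sigma|$ for every sample.

For the second claim, let $\rho$ be the point mass at $(x,1)$. Then $f_{\mathbf z,\lambda_m}(x)=K(x,x)/(K(x,x)+\lambda_m)$, and this must tend to one. ∎

**From here to the end of Section 5, $K$ is universal.** If $g$ approximates $f\in C(X)$ and $D$ is a fixed finite set, then $g+I_D(f-g)$ also approximates $f$. Hence:

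(U) Every $f\in C(X)$ is a uniform limit of finite combinations of kernel sections that agree with $f$ on $D$.

We use two facts from dimension theory, for integers $n\ge1$.

(D1) If a compact metric space $Y$ has $\dim Y\ge n$, there is a continuous $\Phi:Y\to\mathbb R^n$ such that every continuous map within uniform distance $2$ of $\Phi$ has a zero. This is the existence of a stable value [9, Theorem VI 2], after translation and scaling. Consequently, the image of every continuous map within distance $1$ of $\Phi$ contains the closed unit ball $\mathbb B$.

(D2) If $\dim X\ge n$ and $D$ is finite, some compact $Y\subset X\setminus D$ has $\dim Y\ge n$. Indeed, by the sum theorem [9, Theorem III 2], $X$ is not a countable union of closed sets of dimension less than $n$.

The next lemma is the source of all our negative results. It produces a potential $h$ that is small on a certain set, although its values there force every interpolant to have a comparatively large norm.

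**Lemma 2.** *Let $n\in\{2,3\}$, and let $Y\subset X$ be compact with $\dim Y\ge n$. Let $\mathcal M$ be a linear space of signed measures whose potentials, restricted to $Y$, are dense in $C(Y)$. Then there are $\sigma_0,\dots,\sigma_n\in\mathcal M$ and a positive function $\omega$ with*

$$\omega(\varepsilon)=o(\varepsilon)\ \text{ if } n=2,\qquad \omega(\varepsilon)=O(\varepsilon^2)\ \text{ if } n=3,\qquad\varepsilon\to0,$$

*such that the following holds for $\mu=\sum_i|\sigma_i|$. For each $0<\varepsilon\le\frac14$ there are $\sigma\in\mathcal M$ with $|\sigma|\le\mu$, and a finitely supported signed measure $\tau$ on $Y$ with $\|\tau\|\le16$, such that $h=K_\sigma$ satisfies*

$$|h|\le\varepsilon\ \text{ on }\operatorname{supp}\tau,\qquad \int h\,d\tau\ge\varepsilon,\qquad \|K_\tau\|_K^2\le\omega(\varepsilon). \tag{3.1}$$

**Proof.** Take $\Phi$ from (D1). Choose $e=K_{\sigma_0}$ close to $\frac34$ on $Y$, and $g=(K_{\sigma_1},\dots,K_{\sigma_n})$ close to $\frac34\Phi$, so that

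$$\tfrac12\le e\le1,\qquad |g/e-\Phi|\le1\qquad\text{on }Y.$$

The image of $Y$ under $g/e$ contains $\mathbb B$. A continuous map on a compact metric space has a Borel right inverse on its image [5]. So there is a Borel map $\zeta:\mathbb B\to Y$ with $(g/e)(\zeta(\xi))=\xi$. Define

$$F(\xi)=\frac{K_{\zeta(\xi)}}{e(\zeta(\xi))}\quad(\xi\in\mathbb B),\qquad F(\xi)=0\quad(\xi\notin\mathbb B).$$

This is a bounded Borel function with compact support and values in the separable Hilbert space $\mathcal H_K$. Plancherel's theorem, written in polar coordinates, gives a unit vector $\theta$ with

$$\int_{\mathbb R}|u|^{n-1}\|\widehat F(u\theta)\|_K^2\,du<\infty. \tag{3.2}$$

Let $R(t)$ be the integral of $F$ over the hyperplane $\{\theta\cdot\xi=t\}$. By Fubini's theorem, the Fourier transform of $R$ is $\widehat F(u\theta)$. Thus (3.2) expresses the classical gain of $(n-1)/2$ derivatives by the Radon transform [16]. Put

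$$\omega_0(\varepsilon)=\int\|R(t+\varepsilon)-R(t)\|_K^2\,dt=\frac1{2\pi}\int4\sin^2(\varepsilon u/2)\,\|\widehat F(u\theta)\|_K^2\,du.$$

We have $4\sin^2(\varepsilon u/2)\le\min(\varepsilon^2u^2,\,2\varepsilon|u|)$. If $n=3$, then (3.2) gives $\omega_0=O(\varepsilon^2)$. If $n=2$, dominated convergence gives $\omega_0=o(\varepsilon)$.

Given $\varepsilon$, choose $t\in[0,\frac14]$ with $\|R(t+\varepsilon)-R(t)\|_K^2\le4\omega_0(\varepsilon)$. Set

$$\sigma=\sum_{i=1}^n\theta_i\sigma_i-t\sigma_0,\qquad h=K_\sigma=\theta\cdot g-te.$$

Then $|\sigma|\le\mu$ and $(h/e)(\zeta(\xi))=\theta\cdot\xi-t$.

Let $\gamma_a$ be the image under $\zeta$ of $(n-1)$-dimensional volume on $\mathbb B\cap\{\theta\cdot\xi=a\}$. For $0\le a\le\frac12$, its mass lies between $\frac32$ and $4$. The measure $\tau'=e^{-1}(\gamma_{t+\varepsilon}-\gamma_t)$ therefore satisfies

$$\|\tau'\|\le16,\qquad K_{\tau'}=R(t+\varepsilon)-R(t),\qquad \int h\,d\tau'=\varepsilon\|\gamma_{t+\varepsilon}\|\ge\tfrac32\varepsilon.$$

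It is carried by the closed set $Y\cap\{|h|\le\varepsilon\}$.

Partition this set into finitely many small Borel pieces, and move the mass of each piece to one of its points. The resulting measure $\tau$ has $\|\tau\|\le16$. Since $x\mapsto K_x$ is uniformly continuous, $K_\tau$ is as close to $K_{\tau'}$ as we wish. This gives (3.1) with $\omega=4\omega_0+\varepsilon^2$. ∎

Let $S\supset\operatorname{supp}\tau$ be closed. Since $K_\tau$ lies in the range of $P_S$,

$$\|\mu\|\,\|P_Sh\|_X\ \ge\ \int P_Sh\,d\sigma\ =\ \|P_Sh\|_K^2\ \ge\ \frac{\langle h,K_\tau\rangle_K^2}{\|K_\tau\|_K^2}\ \ge\ \frac{\varepsilon^2}{\omega(\varepsilon)}.$$

Hence

$$\|P_S(h/\varepsilon)\|_X\ge\frac{\varepsilon}{\|\mu\|\,\omega(\varepsilon)}\to\infty\qquad\text{as }\varepsilon\to0. \tag{3.3}$$

**Lemma 3.** *Let $\dim X\ge2$, let $D$ be finite, and let $N>0$. There are a finite set $B\supset D$ and $\varphi\in C(X)$ such that $\|\varphi\|_X\le1$, $\varphi=0$ on $D$, and $\min_XI_B\varphi\le-N$.*

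**Proof.** Take $Y$ from (D2) with $n=2$. Let $\mathcal M$ consist of the finitely supported measures whose potentials vanish on $D$. By Tietze's theorem and (U), Lemma 2 applies.

Put $B=D\cup\operatorname{supp}\tau$ and $\varphi=[h/\varepsilon]$. Then $I_B\varphi=P_B(h/\varepsilon)$, so $\|I_B\varphi\|_X\ge N$ for small $\varepsilon$ by (3.3). Change the sign of $\varphi$ if necessary. ∎

Our marginals will be built in stages by a gliding hump argument. A bar denotes normalization to mass one.

**Lemma 4.** *Let $\nu_0\le\nu_1\le\cdots$ be positive measures with $\|\nu_0\|=1$. Let $1=m_0<m_1<\cdots$ be integers such that*

$$\|\nu_j-\nu_{j-1}\|\le2^{-j}/m_{j-1},\qquad j\ge1. \tag{3.4}$$

*Let $\nu$ be the normalized limit. Then $\nu\ge\nu_j/2$. Moreover, samples of size $m_j$ from $\nu$ and from $\bar\nu_j$ can be coupled to agree with probability at least $1-2^{-j}$.*

**Proof.** The limit has mass at most two. Also, $\nu$ is a mixture of $\bar\nu_j$ and another probability measure, whose weight is at most $\sum_{i>j}2^{-i}/m_{i-1}\le2^{-j}/m_j$. ∎

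**Proof of Theorem 2.** By Lemma 1, the first assertion follows from the second. Fix one type of label: either $y=f(x)$, or $y=\pm1$ with conditional mean $f(x)$.

Let $(a_j)_{j\ge0}$ be dense in $X$. Start with $B_0=\{a_0\}$, $\nu_0=\delta_{a_0}$, $m_0=1$ and $f_0=\frac12$.

At stage $j$, put $D=B_{j-1}\cup\{a_j\}$. By (U), choose $g\in\mathcal H_K$ equal to $f_{j-1}$ on $D$, with $\|g-f_{j-1}\|_X\le2^{-j-3}$. Apply Lemma 3 with $N=2^{j+3}(\kappa\|g\|_K+j+1)$ to obtain $B_j$ and $\varphi$. Set $f_j=g+2^{-j-3}\varphi$. Since $\|I_{B_j}g\|_X\le\kappa\|g\|_K$,

$$f_j=f_{j-1}\text{ on }B_{j-1},\qquad \|f_j-f_{j-1}\|_X\le2^{-j-2},\qquad \min_XI_{B_j}f_j\le-j-1. \tag{3.5}$$

In particular, $\frac14\le f_j\le\frac34$. Obtain $\nu_j$ from $\nu_{j-1}$ by adding positive masses at all points of $B_j$, subject to (3.4).

Run the method on the distribution with marginal $\bar\nu_j$ and regression function $f_j$. By assumption, $f_{\mathbf z}\to f_j$ on $B_j$ in probability. By (1.3), $f_{\mathbf z}=I_{B_j}f_{\mathbf z}$. Hence $f_{\mathbf z}\to I_{B_j}f_j$ uniformly on $X$, in probability. Choose $m_j>m_{j-1}$ such that, at this sample size, $\min_Xf_{\mathbf z}\le-j$ with probability at least $1-2^{-j}$.

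Now let $\rho$ have the marginal $\nu$ of Lemma 4 and the continuous regression function $f=\lim f_j$. The marginal has full support, and $f=f_j$ on $B_j$ by (3.5). So the coupling of Lemma 4 extends to the labels. Under $\rho$, at sample size $m_j$,

$$\operatorname{Prob}\{\min_Xf_{\mathbf z}\le-j\}\ge1-2^{1-j}.$$

The Borel–Cantelli lemma completes the proof. ∎

## 4. Distributions with Smooth Densities

The marginal just constructed is atomic. For the scheme (1.2), atoms are not needed.

**Theorem 3.** *Let $X=[0,1]^n$ with $n\ge2$, and let $x_0\in X$. Let $K$ be a universal Mercer kernel, and let $\lambda_m>0$ be a deterministic sequence tending to zero. There is a noise-free $\rho\in\mathcal P$ whose marginal has a $C^\infty$ density, positive on $X\setminus\{x_0\}$, such that*

$$\limsup_{m\to\infty}\operatorname{Prob}\{\|f_{\mathbf z,\lambda_m}\|_\infty>N\}=1\qquad\text{for every }N.$$

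Write $U_mf=f_{\mathbf z,\lambda_m}$ when the labels are $y_i=f(x_i)$. For fixed inputs, $U_m$ is a bounded linear operator on $C(X)$. We need a version of the Banach–Steinhaus theorem.

**Lemma 5.** *Fix the marginal and $2\le p\le\infty$. Suppose that $\varphi_j\in C(X)$, $\|\varphi_j\|_X\le1$, and $\operatorname{Prob}\{\|U_{m_j}\varphi_j\|_p>j\}\to1$. Then some $f\in C(X)$ with $\|f\|_X\le1$ satisfies*

$$\limsup_{j\to\infty}\operatorname{Prob}\{\|U_{m_j}f\|_p>N\}=1\qquad\text{for every }N.$$

**Proof.** For positive integers $N$, let

$$E_N=\big\{f\in C(X):\operatorname{Prob}\{\|U_{m_j}f\|_p\le N\}\ge1/N\text{ for all }j\ge N\big\}.$$

These sets are closed by Fatou's lemma. Suppose that $E_N$ contains the closed ball of radius $\delta$ about $f$. For $j>4N^2/\delta$, the events

$$\Big\{\big\|U_{m_j}\big(f+\tfrac{i\delta}{2N}\varphi_j\big)\big\|_p\le N\Big\},\qquad i=1,\dots,2N,$$

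are pairwise disjoint on $\{\|U_{m_j}\varphi_j\|_p>j\}$. Summing their probabilities gives $2\le1+o(1)$ as $j\to\infty$, a contradiction.

By Baire's theorem, some $f$ in the unit ball belongs to no $E_N$. It has the required property. ∎

**Proof of Theorem 3.** *Step 1.* Let $O$ be a nonempty relatively open subset of $X$ whose closure $C$ omits $x_0$, and let $N>0$. We claim that there are a relatively open $O'\supset O$, whose closure $S$ omits $x_0$, and $g\in\mathcal H_K$, such that

$$|g|\le1\text{ on }S,\qquad\|P_Sg\|_X>N. \tag{4.1}$$

If $O'=O$ does not work, then $\|P_Cg\|_X\le N\max_C|g|$ for all $g\in\mathcal H_K$. For any signed measure $\sigma$, it follows that

$$|\langle g,P_CK_\sigma\rangle_K|=\Big|\int P_Cg\,d\sigma\Big|\le N\|\sigma\|\max_C|g|.$$

By the Hahn–Banach and Riesz theorems, $P_CK_\sigma$ is again a potential. So $K_\sigma-P_CK_\sigma$ is a potential that vanishes on $C$. It differs uniformly from $K_\sigma$ by at most $N\max_C|K_\sigma|$.

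Take a closed Euclidean ball $Y\subset X$ disjoint from $C\cup\{x_0\}$. Each function in $C(Y)$ has a continuous extension vanishing on $C$, and potentials approximate this extension. By the previous paragraph, the potentials vanishing on $C$ are therefore dense in $C(Y)$.

Apply the two-dimensional case of Lemma 2 to the corresponding space of measures. Form $O'$ by adding to $O$ small balls about the points of $\operatorname{supp}\tau$, on whose closures $|h|\le2\varepsilon$ and $x\neq x_0$. By (3.3), $g=h/(2\varepsilon)$ satisfies (4.1) for small $\varepsilon$.

*Step 2.* Suppose that the marginal $\nu$ has support $S$, and let $g\in\mathcal H_K$. We claim that $\|U_mg-P_Sg\|_K\to0$ in probability.

Let $\hat\nu$ be the empirical measure of the inputs. Almost surely,

$$P_Sg-U_mg=\lambda_m(L_{\hat\nu}+\lambda_mI)^{-1}P_Sg.$$

The operator $\lambda_m(L_{\hat\nu}+\lambda_mI)^{-1}$ is a contraction. For $u\in\mathcal H_K$,

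$$\|\lambda_m(L_{\hat\nu}+\lambda_mI)^{-1}L_\nu u\|_K\le\lambda_m\|u\|_K+\|(L_\nu-L_{\hat\nu})u\|_K\to0$$

in probability. The claim follows because $P_Sg$ lies in the closure of the range of $L_\nu$.

*Step 3.* Let $\nu_0$ have a smooth probability density that vanishes near $x_0$, and let $O_0$ be the set where this density is positive.

At stage $j$, apply Step 1 to $O_{j-1}\cup\{x\in X:|x-x_0|>1/j\}$ with $N=j$. This gives $O_j$ and $g_j$. Choose a nonnegative $C^\infty$ function $\psi_j$ that is positive in $X$ exactly on $O_j$. Put $\nu_j=\nu_{j-1}+w_j\psi_j\,dx$, with $w_j>0$ so small that (3.4) holds and $w_j\|\psi_j\|_{C^j(X)}\le2^{-j}$.

The support of $\nu_j$ is the closure of $O_j$, and $\varphi_j=[g_j]$ equals $g_j$ there. By Step 2, we can choose $m_j>m_{j-1}$ such that $\|U_{m_j}\varphi_j\|_X>j$ with probability at least $1-2^{-j}$ under $\bar\nu_j$.

The limiting marginal has a $C^\infty$ density, positive away from $x_0$. In particular, it has full support. Lemmas 4 and 5 finish the proof. ∎

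## 5. Divergence in $L^p$ from Dimension Three On

In dimension three, Lemma 2 gives an overshoot of order $1/\varepsilon$. We show that it survives when the places where it occurs have mass much smaller than $\varepsilon^2$. This is enough to defeat every $p>2$.

**Theorem 4.** *Let $\dim X\ge3$ and $2<p<\infty$. Let $K$ be a universal Mercer kernel, and let $\lambda_m>0$ be a deterministic sequence tending to zero. There is a noise-free $\rho\in\mathcal P$ such that*

$$\limsup_{m\to\infty}\operatorname{Prob}\{\|f_{\mathbf z,\lambda_m}\|_p>N\}=1\qquad\text{for every }N.$$

**Proof.** Fix $b$ with $2<b<p$. We construct finitely supported measures $\nu_j$, starting from a point mass $\nu_0$.

At stage $j$, let $D=\operatorname{supp}\nu_{j-1}$. Apply (D2) and Lemma 2 with $n=3$, taking for $\mathcal M$ the finitely supported measures whose potentials vanish on $D$. This fixes $\omega$ and a finitely supported $\mu$. Also fix $w>0$ with $16w\le2^{-j-1}/m_{j-1}$.

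For large $m$, write $\lambda=\lambda_m$ and $\varepsilon^2=\max(\lambda,1/m)$. Take the corresponding $\sigma,\tau,h$, and put

$$\nu_j=\nu_{j-1}+w|\tau|+\varepsilon^b\mu,\qquad\varphi=[h/\varepsilon].$$

These objects depend on $m$, and (3.4) holds for large $m$. Draw $m$ inputs from $\bar\nu_j$, with empirical measure $\hat\nu$. We shall show that

$$\varepsilon^b\int|U_m\varphi|^p\,d\mu\to\infty\quad\text{in probability as }m\to\infty. \tag{5.1}$$

Constants below may depend on the stage $j$, but not on $m$.

Put $r=h-\varepsilon\varphi$. By (2.1),

$$\varepsilon\int U_m\varphi\,d\sigma=Q-\langle h,(L_{\hat\nu}+\lambda I)^{-1}K_{r\hat\nu}\rangle_K,\qquad Q=\langle h,(L_{\hat\nu}+\lambda I)^{-1}L_{\hat\nu}h\rangle_K. \tag{5.2}$$

*The subtracted term tends to zero.* The function $r$ vanishes on $D\cup\operatorname{supp}\tau$, so $\bar\nu_j\{r\ne0\}\le\varepsilon^b\|\mu\|$. Since $\|h\|_K\le\kappa\|\mu\|$ and $|r|\le|h|$, the term is bounded in absolute value by

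$$\kappa^4\|\mu\|^2\,\hat\nu\{r\ne0\}/\lambda.$$

If $\lambda=\varepsilon^2$, this has expectation $O(\varepsilon^{b-2})$. Otherwise $m=\varepsilon^{-2}$, and it is nonzero with probability $O(\varepsilon^{b-2})$. In both cases it tends to zero in probability.

*The term $Q$ stays away from zero.* Let $\beta=d\tau/d\bar\nu_j$, with $\beta=0$ outside $\operatorname{supp}\tau$. Then $|\beta|\le2/w$. Put $v=K_{\beta\hat\nu}$.

Let $J:\mathcal H_K\to L^2_{\hat\nu}$ be the restriction operator. Then $L_{\hat\nu}=J^*J$, $v=J^*\beta$, and $Q=\langle Jh,(JJ^*+\lambda I)^{-1}Jh\rangle$. The Cauchy–Schwarz inequality gives

$$\langle h,v\rangle_K^2\le Q\Big(\|v\|_K^2+\lambda\int\beta^2d\hat\nu\Big). \tag{5.3}$$

The vector $v$ is an average of $m$ independent vectors with mean $K_\tau$. Hence

$$E\|v\|_K^2\le\omega(\varepsilon)+\frac{4\kappa^2}{w^2m}=O(\varepsilon^2),\qquad \lambda\int\beta^2d\hat\nu\le\frac{4\varepsilon^2}{w^2}.$$

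Moreover, $\langle h,v\rangle_K/\varepsilon$ is the average of the variables $\beta(x_i)h(x_i)/\varepsilon$. By (3.1), these are bounded by $2/w$ and have mean at least one. So $\langle h,v\rangle_K\ge\varepsilon/2$ with probability tending to one. By (5.3), for every $\delta>0$ there is $c>0$ such that $Q\ge c$ with probability at least $1-\delta$ for all large $m$.

Since $|\sigma|\le\mu$, Hölder's inequality gives

$$\varepsilon^b\int|U_m\varphi|^p\,d\mu\ge\|\mu\|^{1-p}\,\varepsilon^{b-p}\,\Big|\varepsilon\int U_m\varphi\,d\sigma\Big|^p.$$

Together with (5.2) and $b<p$, this proves (5.1).

Now fix $m_j>m_{j-1}$ so large that (3.4) holds and the left side of (5.1) exceeds $2j^p$ with probability at least $1-2^{-j}$. Keep the corresponding $\varepsilon$, $\nu_j$ and $\varphi_j=\varphi$.

The marginal $\nu$ of Lemma 4 dominates $\nu_j/2\ge\varepsilon^b\mu/2$. Under $\nu$, therefore, $\|U_{m_j}\varphi_j\|_p>j$ with probability at least $1-2^{1-j}$. Apply Lemma 5. ∎

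## 6. Contractive Kernels in Dimensions One and Two

For the positive results, we find kernels such that

$$\|A_{\nu,\lambda}f\|_{L^p_\nu}\le\|f\|_{L^p_\nu}\qquad\text{for all probability measures }\nu,\ \lambda>0,\ f\in C(X). \tag{6.1}$$

**Theorem 5.** *(a) If $\dim X\le1$, some universal Mercer kernel on $X$ satisfies (6.1) for all even $p$ and for $p=\infty$.*

*(b) If $\dim X\le2$ and $p=2q$ with $q\ge3$ odd, some universal Mercer kernel on $X$, depending on $p$, satisfies (6.1).*

We first treat $\mathbb R$ and $\mathbb R^2$, and then lift the kernels to $X$.

For even $p$, call a reproducing kernel Hilbert space $W$ on a set $Z$ **$p$-accretive** if it is closed under pointwise multiplication and

$$\langle u,u^{p-1}\rangle_W\ge0,\qquad u\in W.$$

The next argument is standard for Dirichlet forms.

**Lemma 6.** *Let $W$ be $p$-accretive with kernel $G$. Let $\iota:X\to Z$ be a map such that $K(x,x')=G(\iota x,\iota x')$ is continuous. Then $K$ satisfies (6.1).*

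**Proof.** The space $\mathcal H_K$ is $\{u\circ\iota:u\in W\}$ with the quotient norm. Let $u$ be the preimage of minimal norm of $g=A_{\nu,\lambda}f$. Then $u$ minimizes $\int(u\circ\iota-f)^2d\nu+\lambda\|u\|_W^2$ over $W$. Differentiating in the direction $u^{p-1}$ gives

$$\int(g-f)g^{p-1}d\nu=-\lambda\langle u,u^{p-1}\rangle_W\le0.$$

Hölder's inequality yields (6.1). ∎

The space $H^1(\mathbb R)$, with inner product $\int(uv+u'v')$, has kernel $\frac12e^{-|\xi-\xi'|}$. It is $p$-accretive for every even $p$, since

$$\langle u,u^{p-1}\rangle=\int\big(u^p+(p-1)u^{p-2}(u')^2\big).$$

In the plane, a Sobolev space has a reproducing kernel only when its order exceeds one. For $1<s<2$, put

$$\Delta_hu(\xi)=u(\xi+2h)-2u(\xi+h)+u(\xi),\qquad d\eta=|h|^{-2-2s}\,d\xi\,dh\quad\text{on }\mathbb R^2\times\mathbb R^2.$$

Equip $H^s(\mathbb R^2)$ with the inner product

$$\int uv\,d\xi+\mathcal E(u,v),\qquad\mathcal E(u,v)=\int\Delta_hu\,\Delta_hv\,d\eta. \tag{6.2}$$

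By Plancherel's theorem, $\mathcal E$ is a positive multiple of the form of $(-\Delta)^s$. So (6.2) gives a norm equivalent to the usual one. The kernel is continuous and translation invariant, multiplication is continuous, and $C_c^\infty$ is dense.

For orders at most one, accretivity follows from the Stroock–Varopoulos inequality [20]. We show that it persists slightly beyond order one. The estimate (6.5) in the proof is related to the boundedness of $u\mapsto|u|$ on $H^s$ for $s<\frac32$ [2].

**Lemma 7.** *For every odd $q\ge3$ there is $s>1$ such that $H^s(\mathbb R^2)$, with the inner product (6.2), is $2q$-accretive.*

**Proof.** By density and continuity, it suffices to show that $\mathcal E(u,u^{2q-1})\ge0$ for $u\in C_c^\infty$. Put $U=u^q$ and $c_q=q^2/(2q-1)$. Define

$$\Psi(a,b)=c_q(a-b)(a^{2q-1}-b^{2q-1})-(a^q-b^q)^2=\frac{q^2}2\int_b^a\!\!\int_b^a(t^{q-1}-r^{q-1})^2\,dt\,dr$$

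and

$$\Theta(a,b)=\frac{(a-b)^4}{a^2+b^2},\qquad\Theta(0,0)=0.$$

Since $q$ is odd, $|a^q-b^q|$ is comparable to $|a-b|(|a|+|b|)^{q-1}$. So $\Theta(a^q,b^q)$ is comparable to $(a-b)^4(|a|+|b|)^{2q-4}$. The double integral then shows that

$$0\le\Psi(a,b)\le C_q\Theta(a^q,b^q),$$

with $C_q$ depending only on $q$. The same comparison shows that

$$T:=\int\Theta(U(\xi),U(\xi+h))\,d\eta<\infty,$$

because the integral in $\xi$ is $O(\min(|h|^4,1))$.

Write $D_hu(\xi)=u(\xi+h)-u(\xi)$. The parallelogram law and translation invariance give

$$\int\Delta_hu\,\Delta_hv\,d\xi=4\int D_hu\,D_hv\,d\xi-\int D_{2h}u\,D_{2h}v\,d\xi.$$

Applying this to the pairs $(u,u^{2q-1})$ and $(U,U)$, we obtain

$$c_q\int\Delta_hu\,\Delta_h(u^{2q-1})\,d\xi=\int\Big((\Delta_hU)^2+4\Psi(u(\xi),u(\xi+h))-\Psi(u(\xi),u(\xi+2h))\Big)d\xi.$$

Replacing $h$ by $2h$ in an integrand multiplies its $\eta$-integral by $4^s$. Therefore

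$$c_q\mathcal E(u,u^{2q-1})\ge\mathcal E(U,U)-(4^s-4)C_qT. \tag{6.3}$$

It remains to bound $T$ uniformly for $s$ near one. We claim that

$$\Theta(c-d,c)+\Theta(c,c+d)\le\tfrac25\,\Theta(c-d,c+d). \tag{6.4}$$

For $d\ne0$, the left side equals $2d^4(2c^2+d^2)/(4c^4+d^4)$, while $\Theta(c-d,c+d)=8d^4/(c^2+d^2)$. So (6.4) is equivalent to $22c^4-15c^2d^2+3d^4\ge0$. This holds because $15^2<4\cdot22\cdot3$.

The function $\sqrt\Theta$ is positively homogeneous of degree one and smooth away from the origin. Hence it is Lipschitz, with an absolute constant $\ell$. Put $a=U(\xi)$, $a'=U(\xi+h)$ and $b=U(\xi+2h)$. Then $a'$ differs from the midpoint of $a$ and $b$ by $|\Delta_hU|/2$. So (6.4) gives

$$\big(\Theta(a,a')+\Theta(a',b)\big)^{1/2}\le\big(\tfrac25\Theta(a,b)\big)^{1/2}+\frac{\ell}{\sqrt2}|\Delta_hU|.$$

Taking norms in $L^2(\eta)$ and dividing by $\sqrt2$, we find

$$\sqrt T\le\sqrt{4^sT/5}+\tfrac\ell2\sqrt{\mathcal E(U,U)}.$$

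If $4^s\le\frac92$, then $1-\sqrt{4^s/5}>\frac1{20}$, and so

$$T\le100\,\ell^2\,\mathcal E(U,U). \tag{6.5}$$

By (6.3), any $s>1$ with $4^s-4\le\min\{\frac12,(100\ell^2C_q)^{-1}\}$ will do. ∎

To pass to $X$, we use a theorem of Hurewicz (see [12, §45]).

(D3) If $\dim X\le n$, there is a continuous $\Phi:X\to\mathbb R^n$ whose nonempty fibres are zero-dimensional.

We separate the points of each fibre by repeatedly doubling open subsets of $\mathbb R^n$. This kind of gluing goes back to Laakso [13] and to Barlow and Evans [1].

**Proof of Theorem 5.** In case (a), let $n=1$ and $W=H^1(\mathbb R)$. In case (b), let $n=2$ and take $W$ from Lemma 7. Let $G$ be the kernel of $W$, and take $\Phi$ from (D3).

*Step 1: separating the fibres.* We construct open sets $V_k\subset\mathbb R^n$ and functions $\chi_k:X\to\{1,-1\}$, for $k\ge1$, with these properties:

1. $\chi_k$ is continuous on $\Phi^{-1}(V_k)$.
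2. If $x\ne x'$ and $\Phi x=\Phi x'$, then $\Phi x\in V_k$ and $\chi_k(x)\ne\chi_k(x')$ for some $k$.
3. For each $\xi\in\mathbb R^n$ there is $a\notin V_k$ with $\|G_\xi-G_a\|_W^2\le4^{-k}$.

Consider a pair $x,x'$ as in property 2. Their fibre splits into two disjoint compact sets, one containing each point. Enclose these in disjoint open sets $E,E'\subset X$. Put

$$O=\mathbb R^n\setminus\Phi\big(X\setminus(E\cup E')\big),$$

and let $\chi=1$ on $E$ and $\chi=-1$ elsewhere. Then $O$ is an open neighborhood of $\Phi x$, and $\chi$ is continuous on $\Phi^{-1}(O)\subset E\cup E'$. The same $(O,\chi)$ separates all nearby pairs. Since $X\times X$ is second countable, countably many $(O_i,\chi^i)$ separate all pairs in a common fibre. Pad the list with empty sets if it is finite.

For each $i$, take two disjoint translates of a fine lattice in $\mathbb R^n$. Remove one from $O_i$ to obtain $V_{2i-1}$, and the other to obtain $V_{2i}$. Put $\chi_{2i-1}=\chi_{2i}=\chi^i$. Properties 1 and 2 hold because $V_{2i-1}\cup V_{2i}=O_i$. Property 3 holds for sufficiently fine lattices, since $\xi\mapsto G_\xi$ is uniformly continuous.

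*Step 2: the kernel.* For a finite set $I$ of positive integers, put

$$V_I=\bigcap_{k\in I}V_k,\qquad\chi_I=\prod_{k\in I}\chi_k,\qquad W_I=\{u\in W:u=0\text{ outside }V_I\},$$

where $V_\emptyset=\mathbb R^n$. Let $\Pi_I$ be the orthogonal projection onto $W_I$, and define

$$K(x,x')=\sum_I\chi_I(x)\chi_I(x')\,\langle\Pi_IG_{\Phi x},\Pi_IG_{\Phi x'}\rangle_W. \tag{6.6}$$

The map $x\mapsto\Pi_IG_{\Phi x}$ is continuous. It vanishes outside the open set $\Phi^{-1}(V_I)$, on which $\chi_I$ is continuous. So each term of (6.6) is a Mercer kernel.

If $\max I=k$, then $\Pi_IG_a=0$ for $a\notin V_k$. By property 3, the term indexed by $I$ is bounded by $4^{-k}$. There are $2^{k-1}$ such terms. Hence (6.6) converges uniformly to a Mercer kernel.

*Step 3: contractivity.* Let $K^{(N)}$ be the part of (6.6) with $I\subset\{1,\dots,N\}$. On $\mathbb R^n\times\{1,-1\}^N$, consider the space $W^{(N)}$ of functions

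$$u(\xi,\alpha)=\sum_{I\subset\{1,\dots,N\}}u_I(\xi)\prod_{k\in I}\alpha_k,\qquad u_I\in W_I.$$

Give it the inner product

$$\sum_I\langle u_I,v_I\rangle_W=2^{-N}\sum_\alpha\langle u(\cdot,\alpha),v(\cdot,\alpha)\rangle_W. \tag{6.7}$$

This space is closed under multiplication, because $u_Iv_J$ vanishes outside $V_{I\cup J}\subset V_{I\triangle J}$. By the right side of (6.7), it is $p$-accretive whenever $W$ is. By the left side, its kernel pulls back to $K^{(N)}$ under $\iota x=(\Phi x,\chi_1(x),\dots,\chi_N(x))$. Lemma 6 gives (6.1) for $K^{(N)}$.

In $L^2_\nu$ we have $A_{\nu,\lambda}f=f-\lambda(L+\lambda I)^{-1}f$, where $L$ is the integral operator on $L^2_\nu$. This expression is continuous under uniform convergence of kernels. By Fatou's lemma, (6.1) passes to $K$. In case (a) it holds for all even $p$, and letting $p\to\infty$ gives the case $p=\infty$.

*Step 4: universality.* The increasing union of the spaces $\mathcal H_{K^{(N)}}$ is an algebra contained in $\mathcal H_K$. It contains $u\circ\Phi$ for $u\in C_c^\infty(\mathbb R^n)$, and hence the constants. It also contains $\chi_k\cdot(u\circ\Phi)$ for $u\in C_c^\infty(V_k)$. By property 2, these functions separate the points of $X$. The Stone–Weierstrass theorem shows that $K$ is universal. ∎

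We can now prove the main theorem.

**Proof of Theorem 1.** For $p=\infty$, necessity follows from Theorem 2. For $2<p<\infty$, it follows from Lemma 1 and Theorem 4.

For sufficiency, we first choose a universal kernel satisfying (6.1). If $p=2$, every kernel satisfies (6.1). A universal one is $\sum_j2^{-j}g_j(x)g_j(x')$, with $(g_j)$ dense in the unit ball of $C(X)$. If $2<p<\infty$, we may increase $p$ to twice an odd integer and use Theorem 5(b). If $p=\infty$, we use Theorem 5(a).

Let $\rho\in\mathcal P$, and write $A_\lambda=A_{\rho_X,\lambda}$. For $g\in\mathcal H_K$, (6.1) gives

$$\|A_\lambda f_\rho-f_\rho\|_p\le2\|f_\rho-g\|_X+\|A_\lambda g-g\|_p.$$

The last term tends to zero with $\lambda$ by (2.3), since $P_Sg=g$ on $S=\operatorname{supp}\rho_X$. By universality,

$$\|A_\lambda f_\rho-f_\rho\|_p\to0\qquad\text{as }\lambda\to0. \tag{6.8}$$

Now use (2.2) with $\lambda_m=m^{-1/4}$ and $\delta=m^{-2}$. By (1.1) and the Borel–Cantelli lemma, $\|f_{\mathbf z,\lambda_m}-A_{\lambda_m}f_\rho\|_X\to0$ almost surely. ∎

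**Proof of Corollary 1.** If $\dim X\ge2$, the Lebesgue constants are unbounded by Lemma 3.

If $\dim X\le1$, take the kernel of Theorem 5(a). Let $\nu$ be uniform on a finite set $B$, and let $x\in X$. Apply (6.1) with $p=\infty$ to the measure $(1-w)\nu+w\delta_x$. Letting first $w\to0$ and then $\lambda\to0$ gives $|I_Bf(x)|\le\|f\|_X$. ∎

## 7. Application to Classification Algorithms

Let the labels lie in $\{1,-1\}$. Following [17], we compare the classifier $\operatorname{sgn}(f_{\mathbf z,\lambda})$ with the Bayes rule $\operatorname{sgn}(f_\rho)$. We say that $\rho\in\mathcal P$ has **hard margin** $\gamma>0$ if $|f_\rho|\ge\gamma$ on the support of $\rho_X$. Uniform convergence then gives exact recovery of the Bayes rule.

**Corollary 2.** *(a) Let $\dim X\le1$, let $K$ be the kernel of Theorem 5(a), and let $\lambda_m=m^{-1/4}$. If $\rho\in\mathcal P$ has hard margin $\gamma$, then for all sufficiently large $m$, depending on $\rho$,*

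$$\operatorname{Prob}\{\operatorname{sgn}(f_{\mathbf z,\lambda_m})=\operatorname{sgn}(f_\rho)\text{ on }\operatorname{supp}\rho_X\}\ge1-2\exp\Big(-\frac{\gamma m^{1/4}}{18\kappa^2}\Big).$$

*(b) Let $\dim X\ge2$, let $K$ be any universal Mercer kernel, and let $\lambda_m>0$ be a deterministic sequence tending to zero. There is $\rho\in\mathcal P$ with hard margin $\frac14$ and constant Bayes rule such that, almost surely, $\operatorname{sgn}(f_{\mathbf z,\lambda_m})$ differs from the Bayes rule on a set of positive measure for infinitely many $m$.*

**Proof.** (a) By (6.8), $\|A_{\lambda_m}f_\rho-f_\rho\|_\infty\le\gamma/3$ for large $m$. Choose $\delta$ so that the right side of (2.2) equals $\gamma/(3\kappa)$, and use (1.1).

(b) Suppose first that $\rho_X$ has finite support $B$. Once every point of $B$ has been sampled, the vector $v$ of values of $f_{\mathbf z,\lambda_m}$ on $B$ solves

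$$(\Omega+\lambda_m\Gamma^{-1})v=\Omega\bar y.$$

Here $\Gamma$ is the Gram matrix, $\Omega$ is the diagonal matrix of empirical frequencies, and $\bar y$ lists the average labels. By the law of large numbers, $v\to f_\rho|_B$.

So Theorem 2 applies with binary labels. For the resulting $\rho$, the open set $\{f_{\mathbf z,\lambda_m}<0\}$ is almost surely nonempty infinitely often. It then has positive measure, because $\rho_X$ has full support. ∎

Part (b) concerns exact recovery. The measure of the misclassified set may still tend to zero.

**Examples.**

(1) On a compact interval, the Sobolev kernel $e^{-|x-t|}$ gives universal uniform consistency, by Lemma 6 and the proof of Theorem 1. On $[0,1]^n$ with $n\ge2$, no kernel method based on it has this property. The same holds for the Gaussian and Matérn kernels. For $n\ge3$, none of these kernels makes (1.2) with deterministic parameters universally $L^p$ consistent for any $p>2$.

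(2) The sphere $S^2$ carries a suitable kernel for each finite $p$, but none for $p=\infty$.

(3) The Menger sponge has covering dimension one, although its Hausdorff dimension exceeds two. It therefore carries a kernel giving universal uniform consistency, while the square does not.

(4) Continuity of the kernel is essential. Every $X$ is a continuous image of the Cantor set. Pulling back the kernel of Theorem 5(a) along a Borel right inverse gives a bounded measurable kernel on $X$ for which (1.2) is universally $L^\infty$ consistent.
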